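# Robust Subspace Clustering by Bi-sparsity Pursuit: An Elementary Proof of the Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Panahi, Bian, Krim and Dai that bi-sparsity pursuit has a local minimum recovering both the subspaces and an adversarial sparse noise. We give an elementary proof, which requires no identifiability condition, no dual certificate for the noise and no Gaussian min-max theorem. It rests on one observation: the sparse self-representations of Gaussian samples span all linear relations among those samples. An orthogonal projection can therefore take their place in the analysis. The proof also removes one hypothesis of the theorem and raises the admissible number of corruptions per coordinate from order $(n/\log n)^{1/4}$ to order $(n/\log n)^{1/2}$.

## 1. Introduction

Many data sets are better described by a union of low-dimensional subspaces than by a single one. Subspace clustering asks which samples share a subspace. Sparse Subspace Clustering (SSC) [1] answers this by expressing each column of the data matrix $L\in\mathbb R^{m\times n}$ through the others:

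$$\min_W \|W\|_1\quad\text{subject to}\quad LW=L,\quad \operatorname{diag}W=0. \tag{1}$$

Throughout, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $|\cdot|$ is the Euclidean norm of a vector. When only $X=L+E$ is observed, with $E$ sparse, bi-sparsity pursuit [2] estimates the noise as well:

$$\min_{W,E'} \|W\|_1+\lambda\|E'\|_1\quad\text{subject to}\quad (X-E')W=X-E',\quad \operatorname{diag}W=0. \tag{2}$$

This problem is not convex. The main theorem of [3] states that, for random samples, it has a local minimum with the true noise and no links between different subspaces.

Our goal is a simpler proof of that theorem. The constraint $(X-E')(\mathbf I-W)=0$ survives multiplication on the right by any matrix. Hence what matters about $\mathbf I-W$ is its column space. We show that, within each cluster, this space is the entire kernel of the data matrix. We may then replace $\mathbf I-W$ by the projection onto a uniformly random subspace, and local optimality follows from the triangle inequality.

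### 1.1. Related Work

The only earlier proof we know is the one in [3]. It derives local optimality from an identifiability condition and a joint dual certificate for $W$ and $E$. It then constructs the certificate under regularity bounds on $W$. These two steps are proved in a supplement, which we have not seen. The regularity bounds are referred to the Gaussian min-max analysis of the LASSO in [4], and the separation of the subspaces to [5]. Apart from textbook facts, our proof imports only the Johnson–Lindenstrauss tail bound [6].

Several ingredients are borrowed. The use of dual vectors and affinity is due to Soltanolkotabi and Candès [5], and we reprove the estimate we need. Comparing a perturbation on and off the support of $E$ is the usual null space argument, applied to (2) in [2]. Our quantity $\theta$ in (5) is modeled on the expression $\epsilon\alpha+\beta$ in [3, Lemma 1]. The volume bound in our Lemma 1 is a device going back to Gluskin [7]. Kur and Pathak [8] also study Gaussian basis pursuit without the min-max theorem, for a different purpose.

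The spanning property in Lemma 3 is a linear analogue of flatness in scene analysis [9, 10] and of affine rigidity [11]. Differentiating a relation at a generic configuration, as we do there, is a standard idea in rigidity theory; see [12].

## 2. Recovery Guarantees

Fix a number $K$ of subspaces and a sampling density $\rho>1$. Let $\mathcal L_1,\dots,\mathcal L_K\subseteq\mathbb R^m$ have dimension $d$, and let $\mathcal L$ be their sum. From each subspace draw $N=\rho d$ independent samples by orthogonally projecting standard Gaussian vectors. The $n=KN$ samples $l_1,\dots,l_n$, grouped by subspace, are the columns of $L$.

As in [3], a local minimum $(W,E')$ of (2) is an *extended subspace detection (ESD) point* if:

1. $E'=E$.
2. $W_{ij}=0$ whenever $l_i$ and $l_j$ come from different subspaces.

### 2.1. Previous Work: The Original Conditions

The guarantee involves the following notions from [3, 5].

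**Definition 1.** Two subspaces with principal angles $\phi_1,\phi_2,\dots$ have *affinity* $\operatorname{aff}=(\sum_r\cos^2\phi_r)^{1/2}$.

**Definition 2.** A subspace is *$(r,\epsilon)$-balanced* if every assignment of values in $[-1,1]$ to $r$ coordinates extends to a vector of the subspace whose other coordinates have magnitude less than $\epsilon$.

**Definition 3.** The *noise level* $m_e$ is the largest number of nonzero entries in a column of $E$. The *incidence number* $n_e$ is the largest number in a row.

Theorem 1 of [3] asserts that an ESD point exists for large $\lambda$, with probability $1-n^{-10}$, under four conditions:

- The affinities between distinct subspaces are at most $\sqrt d/(C\log n)$.
- $n_e\le C^{-1}(n/\log n)^{1/4}$.
- $\mathcal L^\perp$ is $(m_e,1/(C\sqrt d))$-balanced.
- $m>\rho d\,m_e+s$, where $s$ is the largest number of zero entries in a nonzero vector of any $\mathcal L_k$.

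### 2.2. Guarantee under Adversarial Noise

We prove this with the second condition relaxed and the fourth omitted.

**Theorem 1.** *There is a constant $C$ with the following property. Suppose that*

$$\frac{\operatorname{aff}(\mathcal L_k,\mathcal L_{k'})}{\sqrt d}\le\frac1{C\log n}\qquad\text{for all }k\ne k'. \tag{3}$$

*Then, with probability at least $1-n^{-10}$, for every noise matrix $E$ such that*

$$n_e\le\frac1C\max\left\{\Big(\frac n{\log n}\Big)^{1/4},\Big(\frac d{\log n}\Big)^{1/2}\right\}\quad\text{and}\quad \mathcal L^\perp\text{ is }\Big(m_e,\frac1{C\sqrt d}\Big)\text{-balanced}, \tag{4}$$

*problem (2) has an ESD point for all sufficiently large $\lambda$. The constant $C$ depends only on $\rho$ once $d\ge d_0(\rho,K)$, and enlarging it covers the finitely many smaller $d$.*

The proof occupies Section 3.

### 2.3. Discussion

The good event depends only on $L$, so the noise may be chosen after the samples are seen. The assumption $\rho>1$ is implicit in [3], since otherwise the samples of a cluster are linearly independent.

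Treating $K$ as a constant, as [3] does, is also necessary. Take $d=1$, $\rho=2$ and lines spanned by $K$ columns of a very large Hadamard matrix. Add $1$ to the first coordinate of both samples from the first line. For any fixed $C$, the hypotheses hold when $K$ is large. However, a feasible block-diagonal $W$ stays feasible when these two noise entries are moved in proportion to the clean entries. Almost surely one direction of this move lowers $\|E\|_1$, so there is no ESD point.

Finally, the certificate in [3] requires the *rows* of $W$ to have $\ell_1$ norm $O(\sqrt d)$, whereas the estimates printed in Section 4.1.2 of that paper concern its *columns*. Our proof needs no such row bound, because the corresponding bound for a projection is immediate.

## 3. Technical Details of the Analysis

We first give a deterministic criterion, then establish the spanning property, and finally combine the two.

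### 3.1. Deterministic Criterion

Suppose that $\mathcal L^\perp$ is $(m_e,\epsilon)$-balanced. For $Q\in\mathbb R^{n\times n}$, put

$$\theta(Q)=n_e\|\mathbf I-Q\|_\infty+\epsilon\max_j\sum_i|Q_{ji}|. \tag{5}$$

**Theorem 2.** *Let $W_0$ be feasible for (1), and assume the following.*

*(i) Some $Z=[z_1\cdots z_n]$ satisfies $\langle Z,L\rangle=\|W_0\|_1$ and $|\langle z_i,l_j\rangle|\le1$ for all $i\ne j$.*

*(ii) Some matrix $M$ satisfies $\theta((\mathbf I-W_0)M)<1/2$.*

*Then $(W_0,E)$ is a local minimum of (2) for all sufficiently large $\lambda$.*

*Proof.* By continuity, there are $\theta_0<1/2$ and $\eta<\infty$ such that all $W$ near $W_0$ satisfy $\theta((\mathbf I-W)M)\le\theta_0$ and $\|Z(\mathbf I-W)^T\|_\infty\le\eta$. Let $(W,E+\Delta)$ be feasible with such a $W$. Feasibility means that

$$\Delta(\mathbf I-W)=L(\mathbf I-W). \tag{6}$$

Hence, for $Q=(\mathbf I-W)M$, the columns of $\Delta Q$ lie in $\mathcal L$.

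Every $v\in\mathcal L$ satisfies $\|v_T\|_1\le\epsilon\|v\|_1$ on every set $T$ of $m_e$ coordinates. Indeed, $v$ is orthogonal to a vector that equals $\operatorname{sgn}v$ on $T$ and is bounded by $\epsilon$ elsewhere.

Let $\mathcal E$ be the support of $E$. It has at most $n_e$ entries in each row and $m_e$ in each column. Splitting $\Delta=\Delta(\mathbf I-Q)+\Delta Q$ therefore gives

$$\|\Delta_{\mathcal E}\|_1\le n_e\|\mathbf I-Q\|_\infty\|\Delta\|_1+\epsilon\|\Delta Q\|_1\le\theta_0\|\Delta\|_1 .$$

Consequently,

$$\|E+\Delta\|_1\ge\|E\|_1+\|\Delta\|_1-2\|\Delta_{\mathcal E}\|_1\ge\|E\|_1+(1-2\theta_0)\|\Delta\|_1 .$$

Since $\operatorname{diag}W=0$, condition (i) and (6) give

$$\|W\|_1\ge\langle Z,LW\rangle=\langle Z,L\rangle-\langle Z,\Delta(\mathbf I-W)\rangle\ge\|W_0\|_1-\eta\|\Delta\|_1 .$$

The last two displays prove the claim for $\lambda\ge\eta/(1-2\theta_0)$. □

### 3.2. Spanning Property of Sparse Representations

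Let $B\in\mathbb R^{d\times p}$, with $p\ge d$, and $b\in\mathbb R^d$ have independent standard Gaussian entries. By linear programming duality,

$$\min\{\|w\|_1:Bw=b\}=\max\{\langle z,b\rangle:\|B^Tz\|_\infty\le1\}. \tag{7}$$

Some minimizer $w$ is supported on linearly independent columns. Almost surely $b$ is not a combination of fewer than $d$ columns, so this support $S$ has exactly $d$ elements. Complementary slackness gives $B_S^Tz=\operatorname{sgn}w_S$. The maximizer is therefore unique, and we call it the *dual vector* $z(B,b)$.

**Lemma 1.** *There is $\kappa=\kappa(\rho)$ such that, for $(1+\rho)d/2\le p\le\rho d$, the following hold for $z=z(B,b)$ with probability at least $1-3e^{-d}$:*

$$|z|\le\kappa,\qquad\langle z,b\rangle\ge\sqrt d/\kappa,\qquad|b|\le\kappa\sqrt d. \tag{8}$$

*Proof.* The vector $z$ is one of at most $3^p$ candidates $B_S^{-T}\sigma$, with $\sigma\in\{\pm1\}^d$. Each candidate is independent of the $p-d$ columns outside $S$. If it is longer than $\kappa$, it satisfies each of their constraints with conditional probability at most $1/\kappa$. Thus the first bound fails with probability at most $3^p\kappa^{-(p-d)}$.

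If the second bound fails, then $b$ lies in one of at most $2^p$ sets $\{B_Sw:\|w\|_1\le r\}$, where $r=\sqrt d/\kappa$. Such a set has volume $(2r)^d|\det B_S|/d!$. The density of $b$ is at most $2^{-d}$, and $\mathbb E(\det B_S)^2=d!$. The probability is therefore at most $2^pr^d/\sqrt{d!}\le2^p(\sqrt e/\kappa)^d$.

Since $\mathbb Ee^{|b|^2/4}=2^{d/2}$, the third bound fails with probability at most $2^{d/2}e^{-\kappa^2d/4}$. For large $\kappa$, each of the three probabilities is at most $e^{-d}$. □

Now let $A=[a_1\cdots a_N]$ be a standard Gaussian $d\times N$ matrix. Let $W$ solve (1) for $A$, with exactly $d$ nonzero entries in each column. We need only two crude facts about $W$. Set $q=\lceil d^{1/4}\rceil$.

**Lemma 2.** *There is $c_0=c_0(\rho)>0$ such that, for large $d$, the following hold with probability at least $1-e^{-c_0\sqrt d}$.*

*a) $\|W\|_\infty\le1/q$.*

*b) There are no disjoint index sets $I,J$ of size $q$ with $W_{ji}=0$ for all $j\in J$ and $i\in I$.*

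*Proof.* a) Fix $i\ne j$, put $t=1/q$, and let $B$ be $A$ without columns $i$ and $j$. The vectors

$$b=\frac{a_i-ta_j}{\sqrt{1+t^2}},\qquad b'=\frac{ta_i+a_j}{\sqrt{1+t^2}}$$

are independent standard Gaussians. Let $z=z(B,b)$.

By (7), a representation of $a_i$ that gives $a_j$ the coefficient $\omega>0$ costs at least $\omega+\langle z,a_i-\omega a_j\rangle$, and this bound is attained for $\omega=t$. Hence $W_{ji}>t$ forces $\langle z,a_j\rangle\ge1$. Since $b'-tb$ is a positive multiple of $a_j$, it also forces $\langle z,b'\rangle>t\langle z,b\rangle$.

Given $B$ and $b$, the variable $\langle z,b'\rangle$ is a centered Gaussian with variance $|z|^2$. So (8) yields

$$\Pr(W_{ji}>t)\le3e^{-d}+e^{-t^2d/(2\kappa^4)}.$$

Replacing $a_j$ by $-a_j$ bounds the other tail. Since $t^2d$ is of order $\sqrt d$, a union bound over $i,j$ proves (a).

b) Fix $I$ and $J$. For $i\in I$, let $B_i$ be $A$ without the columns in $J\cup\{i\}$, and let $z_i=z(B_i,a_i)$. If column $i$ of $W$ vanishes on $J$, then deleting the columns in $J$ does not change the optimal value for $a_i$. By uniqueness, it does not change the dual vector either. A zero block thus implies

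$$|\langle z_i,a_j\rangle|\le1\qquad\text{for all }i\in I,\ j\in J. \tag{9}$$

Condition on the columns outside $J$. This fixes the $z_i$. Outside an event of probability $3qe^{-d}$, all pairs $(z_i,a_i)$ satisfy (8). In that case, take $y=\sum_{i\in I}t_iz_i$, and let $h$ maximize $|t_h|$. Since $|\langle z_i,a_h\rangle|\le1$ for $i\ne h$, we have for large $d$

$$|y|\ge\frac{|\langle y,a_h\rangle|}{|a_h|}\ge|t_h|\,\frac{\sqrt d/\kappa-q}{\kappa\sqrt d}\ge\frac{|t_h|}{2\kappa^2}.$$

So each $z_i$ is at distance at least $1/(2\kappa^2)$ from the span of the others.

Reveal the $q^2$ Gaussian variables in (9) one at a time. Each has conditional standard deviation at least $1/(2\kappa^2)$, and hence lies in $[-1,1]$ with conditional probability at most some $\gamma=\gamma(\kappa)<1$. Therefore (b) fails with probability at most $N^{2q}(3qe^{-d}+\gamma^{q^2})$. This suffices, because $q^2\ge\sqrt d$ and $q\log N=o(\sqrt d)$. □

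**Lemma 3.** *Almost surely, properties (a) and (b) imply $\operatorname{range}(\mathbf I-W)=\ker A$.*

*Proof.* Write $U=\mathbf I-W=[u_1\cdots u_N]$, so that $AU=0$. We must show that every $x$ with $x^TU=0$ belongs to the row space of $A$.

Let $S_i$ be the support of column $i$ of $W$. With these supports held fixed, the equation $AU=0$ defines $U$ as a rational function of $A$. A largest minor of $U$ that is not identically zero is almost surely nonzero at $A$. There are finitely many choices of supports, so we may assume that this function has constant rank near $A$.

Define $\psi_i\in\mathbb R^d$ by $\langle\psi_i,a_j\rangle=x_j$ for $j\in S_i$. Choose a nonzero $c\in\ker U$ with minimal support $I$; it exists because $AU=0$. We claim that $\psi_i$ is the same for all $i\in I$.

Move $A$ with an arbitrary velocity $\dot A$, keeping the supports fixed. By constant rank, $c$ extends to a differentiable kernel vector. Thus $\dot Uc+U\dot c=0$, and so $x^T\dot Uc=0$. Also, $\dot u_i$ is supported on $S_i$, and $A\dot u_i=-\dot Au_i$. Hence

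$$0=\sum_ic_i\,x^T\dot u_i=\sum_ic_i\,\psi_i^TA\dot u_i=-\sum_ic_i\,\psi_i^T\dot Au_i .$$

Since $\dot A$ is arbitrary, $\sum_ic_iu_i\psi_i^T=0$. For each coordinate $r$, the vector $(c_i\psi_{i,r})_i$ therefore lies in $\ker U$ and is supported in $I$. By minimality it is a multiple of $c$, which proves the claim.

Let $\psi$ be the common value, and put $y=x-A^T\psi$. Then $y=W^Ty$. For $i\in I$, the vector $y$ vanishes on $S_i$, and hence also at $i$. So its support $J$ is disjoint from $I$, and $W$ vanishes on $J\times I$.

Evaluating $c=Wc$ at a largest entry of $c$ and using (a) shows that $I$ has at least $q$ elements. If $y\ne0$, the equation $y=W^Ty$ shows the same for $J$, contradicting (b). Thus $x=A^T\psi$. □

### 3.3. Completing the Proof of Theorem 1

In an orthonormal basis of $\mathcal L_k$, the samples from that subspace form a standard Gaussian $d\times N$ matrix $A_k$. Let $W_0$ be block diagonal, with the solutions from Section 3.2 as its blocks. It suffices to verify the two conditions of Theorem 2. Assume first that $d$ is large in terms of $\rho$ and $K$.

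**Condition (i).** For a sample $l_i$ from $\mathcal L_k$, let $z_i\in\mathcal L_k$ be its dual vector with respect to the other samples from $\mathcal L_k$. By (7), $\langle Z,L\rangle=\|W_0\|_1$, and the required inequalities hold within each cluster. By Lemma 1, $|z_i|\le\kappa$ for all $i$, outside an event of probability $3ne^{-d}$.

Let $l_j$ come from another subspace $\mathcal L_{k'}$. By rotation invariance, $v=z_i/|z_i|$ is uniform on the unit sphere of $\mathcal L_k$, and it is independent of $l_j$. Write $v$ in the basis of principal vectors for this pair of subspaces. Take $C\ge30\kappa$ and $\tau=15\kappa\log n$, so that $\frac{\tau^2}2\sum_r\cos^2\phi_r\le d/4$ by (3). With $g$ standard Gaussian in $\mathbb R^d$,

$$\mathbb Ee^{\tau\langle v,l_j\rangle}=\mathbb E\exp\Big(\frac{\tau^2}2\sum_rv_r^2\cos^2\phi_r\Big)\le\mathbb Ee^{dv_1^2/4}\le\mathbb Ee^{g_1^2/4}=\sqrt2 .$$

Both inequalities follow from Jensen's inequality. The second uses that $g_1$ is distributed as $|g|v_1$ with independent factors, and that $\mathbb E|g|^2=d$.

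Markov's inequality and symmetry now give $\Pr(|\langle v,l_j\rangle|>1/\kappa)\le3n^{-15}$. Summing over $i,j$, condition (i) fails with probability at most $3ne^{-d}+3n^{-13}$.

**Condition (ii).** Let $\Pi$ be block diagonal, with the orthogonal projections onto the spaces $\ker A_k$ as its blocks. Put $Q=\frac\rho{\rho-1}\Pi$. By Lemmas 2 and 3, outside an event of probability $Ke^{-c_0\sqrt d}$, we have $Q=(\mathbf I-W_0)M$ for some $M$. It remains to bound $\theta(Q)$.

Each row of $\Pi$ has at most $N$ nonzero entries and Euclidean norm at most $1$. Its $\ell_1$ norm is therefore at most $\sqrt{\rho d}$.

For the entries we use the Johnson–Lindenstrauss bound [6, Lemma 2.2]. If $P$ projects orthogonally onto a uniformly random $r$-dimensional subspace of $\mathbb R^N$, and $x$ is a fixed unit vector, then

$$\Pr\Big(\Big|\frac Nr\,x^TPx-1\Big|>t\Big)\le2e^{-rt^2/12}\qquad(0<t<1).$$

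Each $\ker A_k$ is such a subspace, with $r=N-d$. Take $t=13\sqrt{(\log n)/r}$, and apply the bound in each block to the coordinate vectors $e_i$ and to $(e_i\pm e_j)/\sqrt2$. By polarization, $\|\mathbf I-Q\|_\infty\le t$ outside an event of probability $2n^{-12}$.

For large $d$, the maximum in (4) is its second term. Hence every admissible $E$ satisfies

$$\theta(Q)\le\frac1C\left(\frac{13}{\sqrt{\rho-1}}+\frac{\rho^{3/2}}{\rho-1}\right),$$

which is less than $1/2$ for a suitable $C=C(\rho)$. The total failure probability is at most

$$3ne^{-d}+3n^{-13}+Ke^{-c_0\sqrt d}+2n^{-12}\le n^{-10}$$

for $d\ge d_0(\rho,K)$.

**The finitely many $d<d_0$.** Enlarge $C$ until (4) forces $E=0$. Then $M=0$ satisfies (ii). The length $|z_i|$ is almost surely finite, and its law depends only on $d$ and $\rho$. We can therefore enlarge $\kappa$ until $\Pr(|z_i|>\kappa)\le n^{-12}$ for each of these $d$. With $C\ge30\kappa$, the argument above shows that (i) fails with probability at most $n^{-11}+3n^{-13}\le n^{-10}$, since $n\ge2$. □

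## 4. Conclusion

We gave an elementary proof of the local recovery guarantee for bi-sparsity pursuit, under weaker hypotheses than the original ones. Two crude estimates determine the column space of $\mathbf I-W_0$ exactly, and a random projection then supplies the bounds needed to control the noise. The argument does not settle whether an adversarial incidence number of larger order than $\sqrt{n/\log n}$ can be tolerated.
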